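\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Tm}{T_{\min}}

\title[Worst-case time under positivity constraints]{Worst-case time for steady state controllability of semilinear heat equations under positivity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pighin and Zuazua proved that nonnegative boundary controls can drive a semilinear heat equation between the ends of any path of steady states with uniformly positive boundary values, if enough time is allowed.

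We estimate this time for $y_t-\Delta y+f(x,y)=0$ in a smooth bounded domain of $\R^n$, $n\ge2$, controlled on the whole boundary. For every large $L$ we construct a smooth $x$-dependent nonlinearity, $L$-Lipschitz in $y$, and a path of steady states lying between two fixed positive constants, for which the transfer takes time at least $\exp(cL^{n/2})$. Without the constraint, the same equation is controllable in any time. The construction embeds a train of about $L^{n/2}$ gears in the equation.

We then show that the exponent $n/2$ is optimal for $n=2,3,4$, among nonlinearities with Gevrey bounds of size $L$ in $y$, a class which contains the example. For paths with a given bound and a given positivity margin, time $\exp(L^{n/2}(\log L)^C)$ always suffices. A weaker upper bound holds for $n\ge5$.
\end{abstract}

\maketitle

\section{Introduction}

A heat equation with a globally Lipschitz nonlinearity can be controlled to any trajectory in any positive time (see \cite{LR,FI,FZ}). The situation changes when the control is a temperature or a density, and must therefore stay nonnegative. Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} showed that the linear equation then has a positive minimal time, or waiting time.

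Pighin and Zuazua \cite{PZ} treated the semilinear case. Building on the quasi-static deformations of Coron and Tr\'elat \cite{CT}, they proved that the ends of a path of steady states, whose boundary values are bounded below by some $\nu>0$, can be joined by a nonnegative control \cite[Theorem 1.2]{PZ}. Their stair-case method follows the path in small steps, and the control time is the number of steps. They point out after the proof that some other nonnegative control might be faster.

The method has since been applied to monostable and bistable equations \cite{PTZ,RZ}, to quasilinear equations \cite{NC} and to systems \cite{LM}. The lower bounds in this literature show that the minimal time is positive, with explicit estimates in linear examples \cite{LTZ,PZ}, and that it is unbounded when the initial datum approaches a barrier \cite{RZ}. To our knowledge, it was not known how large the minimal time can be in the setting of the stair-case theorem, when the margin $\nu$ and the size of the path are fixed.

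We answer this question in terms of the size $L$ of the nonlinearity. Two time scales are familiar. One is $\exp(cL^{1/2})$, the scale of metastable fronts \cite{CP}. The other is $\exp(CL^{2/3})$, which bounds the cost of controlling a heat equation with a potential of size $L$ \cite{FZ}, and hence the number of steps per unit length of the path. In every dimension $n\ge2$ the minimal time can exceed both: it can be as large as $\exp(cL^{n/2})$. Note that $L^{n/2}$ is, up to a constant, the volume of the domain measured with the reaction length $L^{-1/2}$ as unit. In dimensions $2$, $3$ and $4$ we prove an upper bound which matches this one up to logarithms in the exponent.

\subsection{Statement of the main results}
Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary. We consider
\begin{equation}\label{eq:main}
\begin{cases}
y_t-\Delta y+f(x,y)=0&\text{in }(0,T)\times\Omega,\\
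y=u&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Solutions and steady states are understood by transposition, as in \cite{PZ}. Let $\mathcal F_L$ be the set of all $f\in C^\infty(\overline\Omega\times\R)$ such that
\[
|f(x,0)|\le L,\qquad |\partial_y^kf(x,y)|\le L\,(k!)^2\quad\text{for all }k\ge1,\ (x,y)\in\overline\Omega\times\R.
\]
In particular, every $f\in\mathcal F_L$ is globally $L$-Lipschitz in $y$. The minimal time is
\[
\Tm(y_0,y_1)=\inf\big\{T>0\ \big|\ \exists\,u\in L^\infty((0,T)\times\partial\Omega),\ u\ge0,\ y(T,\cdot)=y_1\big\}.
\]
Two numbers $0<\nu<R$ are fixed throughout.

\begin{definition}
An \emph{admissible path} is a continuous map $\gamma:[0,1]\to L^\infty(\Omega)$ such that each $\gamma(s)$ is a steady state of \eqref{eq:main}, with $\|\gamma(s)\|_\infty\le R$ and with boundary value $u^s\ge\nu$.
\end{definition}

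By \cite[Theorem 1.2]{PZ}, $\Tm(\gamma(0),\gamma(1))$ is finite for every admissible path.

\subsubsection{The lower bound}

\begin{theorem}[Exponentially long waiting time]\label{th:lower}
There are $c,L_0>0$, depending only on $\Omega,\nu,R$, with the following property. For every $L\ge L_0$ there exist $f\in\mathcal F_L$ and an admissible path $\gamma$, with $\nu\le\gamma(s)\le R$ in $\Omega$ for all $s$, such that
\[
\Tm(\gamma(0),\gamma(1))\ge\exp\big(cL^{n/2}\big).
\]
\end{theorem}

The controls may be arbitrarily large and act on the whole boundary. Since $f$ is globally Lipschitz, the minimal time without the sign constraint is zero \cite[Appendix]{PZ}. Since $R-\nu$ is arbitrary, the path can be taken as close to a constant as we wish.

The proof has three ingredients:
\begin{itemize}
\item a gradient system on a lattice which behaves like a train of $N\simeq L^{n/2}$ gears of ratio $5$, and is stable under small forces uniformly in $N$;
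\item a nonlinearity for which this system describes the slow motion of \eqref{eq:main}, the boundary data turning the first gear;
\item an unstable layer near the boundary, which makes the target unreachable once a nonnegative control has pushed hard enough to make the gears slip.
\end{itemize}
The two steady states differ by half a turn of the last gear. To produce it, the first gear has to turn about $5^N$ times.

Several tools are borrowed. Prescribing a vector field on the kernel of a Schr\"odinger operator through the choice of $f(x,y)$ is the realization method of Pol\'a\v{c}ik and Rybakowski \cite{Po,PR}. Here it has to work uniformly in the dimension of the vector field, and for all controlled trajectories which reach the target. The coupling between distant wells is the usual tight-binding one (see \cite{HS}). We also use the weights of Combes and Thomas \cite{CTh} and Kaplan's eigenfunction argument \cite{Ka}. That an instability can obstruct nonnegative controls is observed in \cite[Section 4]{PZ}.

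\subsubsection{The upper bound}

\begin{theorem}[Uniform bound on the waiting time]\label{th:upper}
There are $C,L_0>0$, depending only on $\Omega,\nu,R$, such that for all $L\ge L_0$, all $f\in\mathcal F_L$ and all admissible paths $\gamma$,
\[
\Tm(\gamma(0),\gamma(1))\le\exp\Big(CL^{n/2}\log L+L^{2(n-1)/3}(\log L)^C\Big).
\]
\end{theorem}

Nothing is assumed about the length of $\gamma$ or its modulus of continuity. We therefore replace $\gamma$ by a short path of approximate steady states. This is done by polynomial approximation and real algebraic geometry, in the spirit of Yomdin \cite{Yo}, using a theorem of D'Acunto and Kurdyka \cite{DK}.

Since $2(n-1)/3\le n/2$ exactly when $n\le4$, the two theorems give the following.

\begin{corollary}
Let $\mathcal T(L)$ be the supremum of $\Tm(\gamma(0),\gamma(1))$ over all $f\in\mathcal F_L$ and all admissible paths. If $n=2$ or $n=3$ and $L$ is large, then
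\[
cL^{n/2}\le\log\mathcal T(L)\le CL^{n/2}\log L .
\]
If $n=4$, the same holds with $(\log L)^C$ in place of $\log L$.
\end{corollary}

\subsection{Orientation}
\begin{itemize}
\item Section \ref{s:gear}: the gear train;
\item Section \ref{s:lower}: proof of Theorem \ref{th:lower};
\item Section \ref{s:upper}: proof of Theorem \ref{th:upper};
\item Section \ref{s:open}: conclusions and open problems;
\item Appendix: proofs of the auxiliary linear and control estimates.
\end{itemize}

\section{A gear train on the lattice}\label{s:gear}

In this section constants depend only on $n$. For a finite set $K\subset\Z^n$ we consider vectors $a=(a_k)_{k\in K}$, where $a_k=(a_{k,1},\dots,a_{k,n})\in\R^n$. We write $|a|_p$ for the $\ell^p$ norm of the family $(a_{k,i})$, and we set
\[
(\mathcal Ca)_{k,i}=\sum_{l\in K,\ l=k\pm e_i}a_{l,i},\qquad\text{so that}\quad|\mathcal Ca|_\infty\le2|a|_\infty.
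\]
The heat equation will provide the coupling $\mathcal C$, together with an arbitrary polynomial potential at each site. We build the gears out of these two elements.

\subsection{Construction}
Let $m\ge2$ and $N=m^n-1$. List the points of $\{0,\dots,m-1\}^n$ as $c_0=0,c_1,\dots,c_N$, with $|c_j-c_{j-1}|=1$. Let $\iota:\Z^n\to\{0,\dots,5^n-1\}$ number the classes modulo $5\Z^n$, with $\iota(0)=0$. The $j$-th gear is placed at
\[
r_j=Qc_j+2\iota(c_j)(1,\dots,1),\qquad Q=2\cdot5^n.
\]
Then $|r_j-r_{j-1}|_\infty<2Q$. If $r_i$ and $r_j$ agree in one coordinate, then $\iota(c_i)=\iota(c_j)$. Therefore
\begin{equation}\label{eq:generic}
0<|r_i-r_j|_\infty<5Q\quad\Longrightarrow\quad r_i\text{ and }r_j\text{ differ in every coordinate.}
\end{equation}

Join $r_{j-1}$ to $r_j$ by two polygonal lines with $n$ sides each. The line $\Sigma_j^+$ changes the coordinates in the order $1,\dots,n$, and $\Sigma_j^-$ changes them in the order $n,\dots,1$. Add the sides $[-e_1,0]$ and $[-e_n,0]$. Let $K$ be the set of lattice points on all these sides.

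Collinear sides which meet are merged, and the resulting segments are called \emph{rods}. By \eqref{eq:generic}, the rods are:
\begin{itemize}
\item for each $j$, one rod through $r_j$ of direction $e_1$ and one of direction $e_n$, which contain no other $r_i$;
\item the sides of the $\Sigma_j^\pm$ of direction $e_i$, $1<i<n$. These are never merged: among nearby sides, the first and last coordinates determine $j$ and the sign.
\end{itemize}
All vertices other than $-e_1,-e_n$ are in $2\Z^n$ and in the nonnegative orthant. Hence two points of $K$ at distance $1$ always lie on a common rod. Rods of different directions are allowed to cross.

Each rod receives a level, and a type which is $\cos$ or $\sin$. The rods through $r_j$ have level $j$. Those of directions $e_1,e_n$ have types $\cos,\sin$ if $j$ is even, and $\sin,\cos$ if $j$ is odd. The first and last sides of $\Sigma_j^\pm$ then have the same type. Its other sides receive that type and level $j$. For $\theta\in\R$ we set
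\[
\ba_{k,i}(\theta)=\cos(5^{-j}\theta)\quad\text{or}\quad\sin(5^{-j}\theta),
\]
according to the type, if $k$ lies on a rod of direction $e_i$ and level $j$. Otherwise we set $\ba_{k,i}(\theta)=0$. Each level contains a bounded number of sites, so
\begin{equation}\label{eq:tangent}
1\le|\ba'(\theta)|_2\le|\ba'(\theta)|_1\le C.
\end{equation}

The Chebyshev polynomial $T_5$ satisfies $T_5(\cos t)=\cos5t$ and $T_5(\sin t)=\sin5t$. Thus the following polynomials $\Psi_\alpha(a)$ vanish at $a=\ba(\theta)$:
\begin{enumerate}
\item[(i)] $a_{k,i}-a_{k+e_i,i}$, whenever $k,k+e_i\in K$;
\item[(ii)] $a_{k,i}$, whenever $k$ lies on no rod of direction $e_i$;
\item[(iii)] $a_{r_j,1}^2+a_{r_j,n}^2-1$, for $0\le j\le N$;
\item[(iv)] at each corner $k$ of $\Sigma_j^\pm$, where the direction changes from $e_i$ to $e_{i'}$, the polynomial $a_{k,i}-T_5(a_{k,i'})$ if it is the first corner, and $a_{k,i}-a_{k,i'}$ otherwise.
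\end{enumerate}
Let $E=\frac12\sum_\alpha\Psi_\alpha^2$. Only (i) involves two sites, whence
\begin{equation}\label{eq:grad}
-\nabla E(a)=\mathcal Ca-\big(\nabla V_k(a_k)\big)_{k\in K}.
\end{equation}
The polynomials $V_k$ belong to a finite list which depends only on $n$.

\subsection{Stability}
Set $A(\theta)=\nabla^2E(\ba(\theta))+\ba'(\theta)\otimes\ba'(\theta)$.

\begin{lemma}\label{l:gap}
The matrix $A(\theta)$ is invertible, and $|A(\theta)^{-1}h|_\infty\le C|h|_\infty$. If $\theta(t)$ is continuous and $\dot b=-A(\theta(t))b+h$ on $[0,S]$, then
\[
\sup_{[0,S]}|b|_\infty\le C\Big(|b(0)|_\infty+\sup_{[0,S]}|h|_\infty\Big).
\]
The constant does not depend on $m$, $\theta$ or $S$.
\end{lemma}

\begin{proof}
\textit{Step 1} \ \textbf{Coercivity.}
At $\ba(\theta)$ we have $b\cdot\nabla^2E\,b=\sum_\alpha(d\Psi_\alpha b)^2$ and $d\Psi_\alpha\ba'=0$. Let $\rho_j^2$ be the part of this sum located within $\ell^\infty$ distance $4Q$ of $r_j$. Then $\sum\rho_j^2\le C\,b\cdot\nabla^2E\,b$.

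Let $\beta_j$ be the component of $(b_{r_j,1},b_{r_j,n})$ along the unit vector $5^j(\ba'_{r_j,1},\ba'_{r_j,n})$. By (iii), the entries $(r_j,1)$ and $(r_j,n)$ of $b-5^j\beta_j\ba'$ are $O(\rho_j)$. Using (i) and (iv), and following $\Sigma_j^\pm$ backwards, we obtain the same bound for its entries on all rods of level $j$ and on the two rods through $r_{j-1}$. In particular,
\[
|\beta_{j-1}-5\beta_j|\le C\rho_j.
\]
If $\beta_0=0$, this gives $\sum\beta_j^2\le C\sum\rho_j^2$. Using also (ii), we then get $|b|_2^2\le C\sum\rho_j^2$. For general $b$ we apply this to $b-\beta_0\ba'$, and find $\operatorname{dist}(b,\R\ba')^2\le C\,b\cdot\nabla^2E\,b$. By \eqref{eq:tangent}, $A(\theta)\ge c>0$.

\textit{Step 2} \ \textbf{Weighted estimates.}
The rods of level $j$ are within distance $C(j+1)$ of the origin. Hence the entries of $A$ between the sites $k$ and $l$ are bounded by $Ce^{-|k-l|/C}$. Let $\varpi$ denote multiplication by $e^{-\varepsilon|k-k_0|}$, where $k_0\in K$. For a small fixed $\varepsilon$, Schur's test gives $\|\varpi A\varpi^{-1}-A\|\le c/2$ on $\ell^2$. Therefore
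\[
\varpi b\cdot\varpi Ab\ge\tfrac c2|\varpi b|_2^2,\qquad\text{while}\qquad|\varpi h|_2\le C|h|_\infty.
\]
These inequalities bound $|\varpi b|_2$, directly if $Ab=h$, and by Gronwall's lemma if $\dot b=-Ab+h$. Since $|b_{k_0}|\le|\varpi b|_2$ and $k_0$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{l:time}
There is $\eta_0>0$, depending only on $n$, with the following property. Let $a(t)$, $0\le t\le S$, be a Lipschitz curve such that $|\dot a+\nabla E(a)|_\infty\le\eta_0$ at almost every time when $|a|_\infty\le2$. Assume that
\[
|a(0)-\ba(0)|_\infty\le\eta_0,\qquad|a(S)-\ba(5^N\pi)|_\infty\le\eta_0.
\]
Then $S\ge5^N$.
\end{lemma}

\begin{proof}
Define $\theta$ by $\dot\theta=\ba'(\theta)\cdot(a-\ba(\theta))$ and $\theta(0)=0$. Put $b=a-\ba(\theta)$. As long as $|b|_\infty\le1$,
\[
\dot b=-A(\theta)b+h,\qquad|h|_\infty\le\eta_0+C|b|_\infty^2.
\]
If $\eta_0$ is small, Lemma \ref{l:gap} and a continuity argument give $|b|_\infty\le C\eta_0$ on $[0,S]$. By \eqref{eq:tangent}, $|\dot\theta|\le1$. The final condition at the site $r_N$ gives $\cos(5^{-N}\theta(S))<0$. Thus $S\ge|\theta(S)|\ge5^N$.
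\end{proof}

\section{Lower bound for the minimal controllability time}\label{s:lower}

\subsection{One cell}
Each site of $K$ will be occupied by a potential well. Let $B_r$ be the ball of radius $r$ centred at $0$. Let $Y$ be the space of continuous functions on $\R^n$ with $\|z\|_Y=\sup e^{0.9|x|}|z(x)|<\infty$. The next lemma is proved in the Appendix.

\begin{lemma}\label{l:cell}
There is a radial function $0\le W\in C_c^\infty(B_1)$ such that $H=-\Delta+1-W$ has the following properties.
\begin{enumerate}
\item An orthonormal basis of $\ker H\subset L^2(\R^n)$ is given by the $n$ components of $\phi(x)=\omega(|x|)x/|x|$. Here $\omega>0$ on $(0,\infty)$, and $\omega(r)\sim c\,r^{-(n-1)/2}e^{-r}$ as $r\to\infty$.
\item Let $\Pi$ be the orthogonal projection onto $(\ker H)^\perp$. Then $H^{-1}$ is bounded on $\Pi Y$.
\item If $q_t+Hq=\Pi F$ on $(0,T)$ and $q(0)\in\Pi Y$, then, with $C$ independent of $T$,
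\[
\sup_{[0,T]}\|q\|_Y\le C\Big(\|q(0)\|_Y+\|q(T)\|_2+\sup_{[0,T]}\|F\|_Y\Big).
\]
\end{enumerate}
\end{lemma}

By symmetry, there is $\beta>0$ such that
\begin{equation}\label{eq:beta}
\int W(x)\phi(x)\,e^{x\cdot e}\,dx=\beta e\qquad\text{for every unit vector }e.
\end{equation}

\begin{lemma}\label{l:real}
Let $V$ be a polynomial on $\R^n$. There is a smooth function $g(x,v)$, vanishing for $|x|\ge1$, with $|\partial_v^jg|\le C^{j+1}(j!)^{3/2}$ for all $j\ge1$, such that the map
\[
\Gamma(a)=\int g(x,a\cdot\phi(x))\,\phi(x)\,dx,\qquad a\in\R^n,
\]
equals $-\nabla V(a)$ for $|a|_\infty\le2$, and $\Gamma(a)+3a$ is bounded on $\R^n$.
\end{lemma}

\begin{proof}
The polynomials $a\mapsto\int\psi(x)(a\cdot\phi(x))^jdx$, with $\psi\in C_c^\infty(B_1)$, form a finite-dimensional, hence closed, space. It contains $(a\cdot e)^j$ for every unit vector $e$, and so it contains all homogeneous polynomials of degree $j$. Thus there is a polynomial $P(x,v)$ in $v$, with coefficients in $C_c^\infty(B_1)$, such that
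\[
\int P(x,a\cdot\phi(x))\,dx=\tfrac32|a|^2-V(a).
\]
Let $\zeta$ be a compactly supported function of Gevrey class $3/2$, equal to $1$ for $|v|\le2n\|\phi\|_\infty$. Take
\[
g(x,v)=\zeta(v)\,\partial_vP(x,v)-\frac{3W(x)v}{\int W\phi_1^2}.\qedhere
\]
\end{proof}

Let $g_k,\Gamma_k$ be associated with the polynomials $V_k$ of \eqref{eq:grad}. Set $X(a)=\mathcal Ca+(\Gamma_k(a_k))_k$. Then
\begin{equation}\label{eq:X}
X(a)=-\nabla E(a)\ \text{ if }|a|_\infty\le2,\qquad|X(a)+3a|_\infty\le2|a|_\infty+C\ \text{ for all }a.
\end{equation}

\subsection{The equation}
We use three parameters, chosen in this order: a small $\eta\in(0,1)$, a large spacing $D$, and a large dilation factor $\lambda$. Until the final rescaling, $C$ depends only on $n$. The symbol $o(1)$ denotes a quantity which tends to $0$ as $D\to\infty$ for fixed $\eta$, uniformly in everything else. Set
\[
\kappa=\beta\,\omega(D),\qquad M=\eta\kappa e^{2D}.
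\]
Note that $\kappa\le Ce^{-D}$, that $\kappa^{-1}\le Ce^{1.1D}$, and that $M\to\infty$ as $D\to\infty$.

The cells are the unit balls centred at the points $Dk$, $k\in K$. Put
\[
\bn=(1,\dots,1)/\sqrt n,\qquad s(x)=2D+(x+De_1)\cdot\bn.
\]
Then $s=2D$ at $-De_1$ and $-De_n$, and $s\ge2D+D/\sqrt n$ at all other centres.

Let $\Omega_\lambda\subset\{s>0\}$ be a congruent copy of $\lambda\Omega$ which touches the hyperplane $\{s=0\}$ at the point $x_*$ of the line $\R\bn$. Let $d$ be the distance to $\partial\Omega_\lambda$. Then $d\le s$ in $\Omega_\lambda$. The domain contains a ball of radius $\rho\lambda$ tangent at $x_*$, where $\rho=\rho(\Omega)$. Hence
\[
x\in\Omega_\lambda\quad\text{and}\quad d(x)\ge s(x)-\frac{|x-x_*|^2}{2\rho\lambda}
\]
whenever the right-hand side is positive. The centres satisfy $|Dk-x_*|\le C\min\{s(Dk),Dm\}$. We take
\begin{equation}\label{eq:m}
m=\lfloor c_\Omega\lambda/D^2\rfloor
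\end{equation}
with $c_\Omega>0$ small. Then all centres lie in $\Omega_\lambda$, and
\[
d(Dk)\ge(1-1/D)\,s(Dk)\ge2D-2.
\]

Next we define the unstable layer. Let $\Lambda=\mu_1+2$, where $\mu_1$ is the first Dirichlet eigenvalue of $B_1$. Fix $\Theta\ge0$ of Gevrey class $3/2$, with $\Theta(r)=0$ for $r\le1$ and $\Theta(r)=\Lambda r$ for $r\ge2$. Let $0\le\chi\le1$ be a fixed smooth function of $d$, equal to $1$ for $d\le4$ and to $0$ for $d\ge5$.

Put $\epsilon_k=(-1)^{k_1+\dots+k_n}$. Our equation in $\Omega_\lambda$ is
\begin{equation}\label{eq:v}
v_t-\Delta v+v=\chi M\Theta(v/M)+\sum_{k\in K}\Big[W(x-Dk)v+\kappa\epsilon_kg_k(x-Dk,\epsilon_kv)\Big].
\end{equation}
The constraint $u\ge0$ will correspond to $v\ge-M$ on $\partial\Omega_\lambda$.

\subsection{Interaction between the cells}
We shall write functions in the form
\begin{equation}\label{eq:dec}
v=w+\sum_{k\in K}\epsilon_kz_k(\cdot-Dk),\qquad z_k=a_k\cdot\phi+q_k,\quad q_k\in\Pi Y.
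\end{equation}
Then $\epsilon_kv(Dk+x)=z_k(x)+h_k(x)$, where
\[
h_k(x)=\epsilon_kw(Dk+x)+\sum_{l\ne k}\epsilon_k\epsilon_l\,z_l(x+D(k-l)).
\]
Define
\[
F_k=Wh_k+\kappa g_k(x,z_k+h_k),
\]
which is supported in $B_1$. Let $\|q\|=\max_k\|q_k\|_Y$, and let $\|w\|_*$ be the supremum of $|w|$ over the cells.

\begin{lemma}\label{l:inter}
We have
\begin{gather}
\|F_k\|_Y\le Ce^{-0.9D}(1+|a|_\infty+\|q\|)+C\|w\|_*,\label{eq:F}\\
\frac1\kappa\int F_k\phi=X(a)_k+\frac{\epsilon_k}\kappa\int W(x)\phi(x)\,w(Dk+x)\,dx+\mathcal E_k,\label{eq:proj}
\end{gather}
where $|\mathcal E|_\infty\le o(1)|a|_\infty+Ce^{0.2D}\|q\|+C\|w\|_*$.
\end{lemma}

\begin{proof}
On $B_1$ we have $|h_k|\le\|w\|_*+Ce^{-0.9D}(|a|_\infty+\|q\|)$. This gives \eqref{eq:F}.

Let $l=k+e$ with $|e|=1$. Then $\epsilon_k\epsilon_l=-1$, and uniformly on $B_1$,
\[
\phi(x-De)=-\omega(D)e^{x\cdot e}(e+o(1)).
\]
By \eqref{eq:beta}, the term $a_l\cdot\phi$ contributes $(a_l\cdot e)e+o(1)|a_l|$ to $\kappa^{-1}\int Wh_k\phi$. The main terms add up to $(\mathcal Ca)_k$.

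The terms $a_l\cdot\phi$ with $|l-k|\ge\sqrt2$ contribute at most $C\kappa^{-1}e^{-0.9\sqrt2D}|a|_\infty=o(1)|a|_\infty$. The terms $q_l$ contribute at most $Ce^{0.2D}\|q\|$. All these errors are linear in $(a,q)$. The remaining part of $\mathcal E_k$ is
\begin{equation}\label{eq:nonlin}
\int\big[g_k(x,a_k\cdot\phi+q_k+h_k)-g_k(x,a_k\cdot\phi)\big]\phi\,dx,
\end{equation}
which is bounded by $C\sup_{B_1}|q_k+h_k|$.
\end{proof}

\subsection{The path of steady states}

\begin{proposition}\label{p:path}
For $D$ large, \eqref{eq:v} has a family of steady states $v^\theta$, $\theta\in\R$, which is continuous in $L^\infty(\Omega_\lambda)$. They have the form \eqref{eq:dec}, with
\[
|a-\ba(\theta)|_\infty=o(1),\qquad\|q\|\le e^{-0.4D},\qquad|w|\le o(1)Me^{-d}.
\]
In particular, $\|v^\theta\|_\infty=o(1)M$.
\end{proposition}

\begin{proof}
\textit{Step 1} \ \textbf{A torque on the first gear.}
Let $\mu=(1+\pi^2/(2D^2))^{1/2}$. The functions
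\[
w^\pm=\frac{e^{2D}}2\Big(e^{-s}\pm e^{-\mu s}\sin\frac{\pi(x_n-x_1)}{2D}\Big)
\]
solve $-\Delta w+w=0$, and $|w^\pm|\le e^{2D-s}$ in $\Omega_\lambda$. For $x\in B_1$, both $w^+(x-De_1)$ and $w^-(x-De_n)$ equal $e^{-x\cdot\bn}+o(1)$. Each of $w^\pm$ is $o(1)$ on all its other cells. Set
\[
w_\theta=\beta^{-1}\sqrt n\,\big(-\sin\theta\;w^++\cos\theta\;w^-\big).
\]
By \eqref{eq:beta},
\[
\epsilon_k\int W(x)\phi(x)\,w_\theta(Dk+x)\,dx=\bp_k(\theta)+o(1),
\]
where $\bp_{-e_1}=-\sin\theta\,(1,\dots,1)$, $\bp_{-e_n}=\cos\theta\,(1,\dots,1)$, and $\bp_k=0$ otherwise. Note that $\bp\cdot\ba'=1$.

\textit{Step 2} \ \textbf{Fixed point.}
We take
\[
w=\sigma\kappa w_\theta,\qquad a=\ba(\theta)+b,\qquad q=e^{-0.4D}\hat q,
\]
with $\max\{|\sigma|,|b|_\infty,\|\hat q\|\}\le r\le1$. We want to solve $Hz_k=F_k$, that is, $\int F_k\phi=0$ and $q_k=H^{-1}\Pi F_k$. By \eqref{eq:X} and \eqref{eq:proj}, the first condition reads
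\[
\nabla^2E(\ba(\theta))\,b=\sigma\bp+\mathcal N(\sigma,b,\hat q),\qquad|\mathcal N|_\infty\le Cr^2+o(1).
\]
The Lipschitz constant of $\mathcal N$ is at most $Cr+o(1)$. Indeed, the only nonlinear error besides the Taylor remainder of $\nabla E$ is \eqref{eq:nonlin}. There $\partial_v^2g_k$ is bounded, while $q_k+h_k$ and its Lipschitz constant are $o(1)$ on $B_1$. Similarly, $e^{0.4D}F_k$ and its Lipschitz constant are $o(1)$ in $Y$.

By Lemmas \ref{l:gap} and \ref{l:cell} and by \eqref{eq:tangent}, the map
\[
(\sigma,b,\hat q)\longmapsto\Big(-\ba'\cdot\mathcal N,\ \ A^{-1}\big(\mathcal N-(\ba'\cdot\mathcal N)\bp\big),\ \ \big(e^{0.4D}H^{-1}\Pi F_k\big)_k\Big)
\]
is a contraction of the ball of radius $r$, for each small fixed $r$ and all large $D$. Its fixed point is $o(1)$ and is continuous in $\theta$. It satisfies $Ab=\sigma\bp+\mathcal N$. The scalar product with $\ba'$ gives $\ba'\cdot b=0$, so $Ab=\nabla^2E\,b$. Hence $Hz_k=F_k$.

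Finally, $|w|\le C|\sigma|\eta^{-1}Me^{-d}$, and the sum in \eqref{eq:dec} is bounded by $C$. Thus $|v|\le o(1)M$, the term $\Theta(v/M)$ vanishes, and $v$ is a steady state of \eqref{eq:v}.
\end{proof}

\subsection{Controlled trajectories}

\begin{proposition}\label{p:traj}
Let $\eta$ be small, $D$ large and $\lambda$ large. Let $v$ be a bounded solution of \eqref{eq:v} on $(0,T)$ such that
\[
v\ge-M\ \text{ on }(0,T)\times\partial\Omega_\lambda,\qquad v(0)=v^0,\qquad v(T)=v^{5^N\pi}.
\]
Then $\kappa T\ge5^N$.
\end{proposition}

\begin{proof}
Put $v_k(t,x)=\epsilon_kv(t,Dk+x)$. Let $z_k$ be the bounded solution in $\R^n$ of
\[
\partial_tz_k-\Delta z_k+z_k=Wv_k+\kappa g_k(x,v_k),
\]
whose initial datum is the $k$-th component of $v^0$ in Proposition \ref{p:path}. The right-hand side is bounded and supported in $B_1$. Hence
\[
Z=1+\sup_{t,k}\|z_k(t)\|_Y<\infty.
\]
Define $w,a,q$ by \eqref{eq:dec}. Then
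\begin{equation}\label{eq:system}
\dot a_k=\int F_k\phi,\qquad\partial_tq_k+Hq_k=\Pi F_k,\qquad w_t-\Delta w+w=\chi M\Theta(v/M)\ge0,
\end{equation}
and $|w(0)|\le Me^{-d}$.

\textit{Step 1} \ \textbf{The sign constraint gives a two-sided bound.}
In the collar $\{d\le11\}$ we have $|v-w|\le CZe^{-D}$. Set $M'=M+CZe^{-D}$. The constraint and the maximum principle give $w\ge-M'$ in $\Omega_\lambda$. Therefore $\tilde v=v+2M'\ge0$ in the collar.

Let $d(x_0)=6$, and let $B$ be the ball of radius $5$ centred at $x_0$. Let $B'\subset B$ be the unit ball centred halfway between $x_0$ and its nearest boundary point. On $B'$ we have $\chi=1$. Since $\Theta(r)\ge\Lambda(r-2)$,
\[
\tilde v_t+(-\Delta+1-\Lambda\mathbf 1_{B'})\tilde v\ge-CM'\qquad\text{in }(0,T)\times B.
\]
The first Dirichlet eigenvalue in $B$ of the operator in parentheses is at most $\mu_1+1-\Lambda=-1$. Let $\varphi>0$ be its normalized eigenfunction, which is independent of $x_0$ up to a rigid motion. Since $\tilde v\ge0$ on $\overline B$, the function $I(t)=\int_B\tilde v\varphi$ satisfies
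\[
I'\ge I-CM'.
\]
The final condition gives $I(T)\le CM'$. Integrating backwards, we get $I\le CM'$ on all of $[0,T]$.

Moreover, $\tilde v_t-\Delta\tilde v\le C(\tilde v+M')$ in $B$, and $\tilde v(0)\le3M'$. The local $L^1$--$L^\infty$ estimate for nonnegative subsolutions yields $\tilde v(t,x_0)\le CM'$. Thus
\[
|w|\le CM'\qquad\text{on }[0,T]\times\{d=6\}.
\]

In $\{d>6\}$ we have $w_t-\Delta w+w=0$. Consider the $C^{1,1}$ function
\[
e^{-2D}\cosh\big((1-1/D)(2D-d)_+\big).
\]
It is comparable to $e^{-\min\{d,2D\}}$, with absolute constants. It is a supersolution once $\lambda$ is so large that $d$ is smooth and $|\Delta d|\le1/D$ on $\{d\le2D\}$. By comparison,
\begin{equation}\label{eq:w}
|w|\le CM'e^{-\min\{d,2D\}}\ \text{ in }\{d\ge6\},\qquad\|w\|_*\le C\eta\kappa+CZe^{-3D}.
\end{equation}

\textit{Step 2} \ \textbf{The fast variables are small.}
Let a star denote the components of the target given by Proposition \ref{p:path}. On $B_{D/2}$ we have $z_k(T)-z_k^*=h_k^*-h_k(T)$. By \eqref{eq:w} and $M\le Ce^D$, the right-hand side is bounded there by $CZe^{-0.45D}$. Outside $B_{D/2}$, both $z_k(T)$ and $z_k^*$ are bounded by $CZe^{-0.9|x|}$. Hence
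\begin{equation}\label{eq:final}
\|z_k(T)-z_k^*\|_2\le CZe^{-0.4D}.
\end{equation}
In particular, $\|q_k(T)\|_2\le CZe^{-0.4D}$. By \eqref{eq:F} and \eqref{eq:w}, $\|F_k\|_Y\le CZe^{-0.9D}$. Lemma \ref{l:cell} now gives
\[
\sup_t\|q\|\le CZe^{-0.4D}.
\]
For large $D$ it follows that $Z\le C(1+\sup_t|a|_\infty)$.

\textit{Step 3} \ \textbf{The slow variables follow the gears.}
By \eqref{eq:proj}, \eqref{eq:system} and the two previous steps,
\begin{equation}\label{eq:slow}
|\kappa^{-1}\dot a-X(a)|_\infty\le C\eta+o(1)Z.
\end{equation}
Apply Duhamel's formula to $\kappa^{-1}\dot a+3a$, and use \eqref{eq:X}. We obtain
\[
\sup_t|a|_\infty\le2+\tfrac13\Big(2\sup_t|a|_\infty+C+o(1)Z\Big).
\]
Therefore $Z\le C$ for large $D$.

Now fix $\eta$ so that the term $C\eta$ in \eqref{eq:slow} is at most $\eta_0/2$, and then take $D$ large. By \eqref{eq:X}, \eqref{eq:final}, \eqref{eq:slow} and Proposition \ref{p:path}, Lemma \ref{l:time} applies to $t\mapsto a(t/\kappa)$ on $[0,\kappa T]$.
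\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\bar y=(R+\nu)/2$. Fix $\eta$ and $D$ as in Proposition \ref{p:traj}, with $D$ so large that $\bar y\|v^\theta\|_\infty/M\le(R-\nu)/2$. From now on constants may depend on $\Omega,\nu,R$. Let $\Phi:\Omega\to\Omega_\lambda$ be the similarity of ratio $\lambda$, and set
\[
y(t,x)=\bar y\big(1+M^{-1}v(\lambda^2t,\Phi(x))\big).
\]
This turns \eqref{eq:v} into \eqref{eq:main}, and the constraint $v\ge-M$ into $u\ge0$. The family $v^\theta$, $0\le\theta\le5^N\pi$, becomes an admissible path with values in $[\nu,R]$.

The cells are disjoint and the $g_k$ belong to a finite list. Hence, for some $C_1$ independent of $\lambda$, the resulting smooth nonlinearity satisfies
\[
|f(x,0)|\le C_1\lambda^2,\qquad|\partial_y^jf|\le\lambda^2C^{j+1}(j!)^{3/2}\le C_1\lambda^2(j!)^2\quad(j\ge1).
\]
Thus $f\in\mathcal F_L$ for $\lambda=(L/C_1)^{1/2}$. By Proposition \ref{p:traj} and \eqref{eq:m},
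\[
\Tm\ge\kappa^{-1}\lambda^{-2}\,5^{m^n-1}\ge\exp(cL^{n/2}).\qedhere
\]
\end{proof}

\section{Upper bound for the minimal controllability time}\label{s:upper}

In this section $f\in\mathcal F_L$, constants depend only on $\Omega,\nu,R$, and $L$ is large. The notation $L^C$ means a power of $L$. We write $\mathcal Hu$ for the harmonic extension of $u$, and $\mathcal G$ for the inverse of $-\Delta$ with Dirichlet conditions. There are three tasks:
\begin{enumerate}
\item to run the stair-case method along approximate steady states;
\item to deform the given path until its boundary values lie in a space of controlled dimension;
\item to shorten the deformed path.
\end{enumerate}

\subsection{The stair-case method for approximate steady states}
We need the controllability result of \cite[Appendix]{PZ} with an explicit constant. It is derived from \cite{FZ} in our Appendix.

\begin{lemma}\label{l:cost}
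Let $t_0=L^{-2/3}$. Let $\bar y$ be a solution of \eqref{eq:main} with $\bar y(0)\in L^2(\Omega)$ and bounded control $\bar u$. Every $y_0\in L^2(\Omega)$ can be driven to $\bar y(t_0)$ in time $t_0$ by a control $u$ such that
\[
\|u-\bar u\|_\infty\le\exp(C_0L^{2/3})\,\|y_0-\bar y(0)\|_2.
\]
\end{lemma}

We set
\[
\delta_0=\exp\big(-(C_0+1)L^{2/3}\big),\qquad\delta=\delta_0^2.
\]

\begin{definition}
A pair $(y,u)\in L^2(\Omega)\times L^\infty(\partial\Omega)$ is an \emph{$\varepsilon$-steady state} if
\[
y-\mathcal Hu\in H^2(\Omega)\cap H^1_0(\Omega),\qquad\|-\Delta y+f(x,y)\|_2\le\varepsilon,\qquad\nu/2\le u\le2R.
\]
\end{definition}

\begin{lemma}\label{l:stair}
Let $J\ge1$, and let $(y^i,u^i)$, $0\le i\le J$, be $\delta_0$-steady states with $\|y^i-y^{i-1}\|_2\le\delta_0$. If the first and the last are exact steady states, then $\Tm(y^0,y^J)\le J$.
\end{lemma}

\begin{proof}
Let $\bar y^i$ be the solution with initial datum $y^i$ and constant control $u^i$. The energy estimate gives $\|\bar y^i(t_0)-y^i\|_2\le e^{Lt_0}\delta_0$. Thus
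\[
\|\bar y^{i-1}(t_0)-\bar y^i(0)\|_2\le2\exp(L^{1/3})\,\delta_0.
\]
By Lemma \ref{l:cost}, we can drive $\bar y^{i-1}(t_0)$ to $\bar y^i(t_0)$ in time $t_0\le1$, with $|u-u^i|\le\nu/2$. Such a control is nonnegative. Finally, $\bar y^0(t_0)=y^0$ and $\bar y^J(t_0)=y^J$.
\end{proof}

\begin{remark}
An admissible path of length $\ell$ in $L^2(\Omega)$ thus gives $\Tm\le1+\ell/\delta_0$. Since $n/2>2/3$, every admissible path between the two states of Theorem \ref{th:lower} has length at least $\exp(c'L^{n/2})$.
\end{remark}

\subsection{Reduction to finitely many boundary values}
Given a finite partition of $\partial\Omega$, let $U$ be the space of functions which are constant on each piece. Let $\E$ be the projection onto $U$ obtained by averaging on each piece. The following inequality is proved in the Appendix.

\begin{lemma}\label{l:flux}
Let $\varepsilon\in(0,1)$. There are $c,C>0$, depending on $\Omega$ and $\varepsilon$, with the following property. For every $\tau\ge CL^{2/3}$ there is a partition with $\dim U\le\tau^{n-1}(\log\tau)^C$ such that
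\[
\|\psi-\E\psi\|_1\le\varepsilon\|\E\psi\|_1+\tau^C\|(-\Delta+V)\varphi\|_2+e^{-c\tau}\|\varphi\|_2
\]
whenever $\|V\|_\infty\le L$, $\varphi\in H^2(\Omega)\cap H_0^1(\Omega)$, and $\psi$ is the outward normal derivative of $\varphi$.
\end{lemma}

We take $\varepsilon=\nu/(4R)$ and $\tau=C_2L^{2/3}$, with $C_2$ so large that $Re^{-c\tau}<\delta$. This fixes $U$, and
\begin{equation}\label{eq:dimU}
\dim U\le L^{2(n-1)/3}(\log L)^C.
\end{equation}

\begin{lemma}\label{l:deform}
Let $\gamma$ be an admissible path. There is a continuous family of $\delta$-steady states $(y(\sigma,s),u(\sigma,s))$, $(\sigma,s)\in[0,1]^2$, such that
\[
(y(0,s),u(0,s))=(\gamma(s),u^s),\qquad u(1,s)\in U,\qquad\|\partial_\sigma y\|_2\le L^C.
\]
\end{lemma}

\begin{proof}
We have $\mathcal Hu^s=\gamma(s)+\mathcal Gf(\cdot,\gamma(s))$. Hence $u^s\le R$, and $s\mapsto u^s$ is continuous in $L^\infty(\partial\Omega)$. Put $g^s=\E u^s-u^s$, so that $|g^s|\le R$ and $\E g^s=0$.

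\textit{Step 1} \ \textbf{The linear problem.}
Fix $y\in L^2(\Omega)$ and $s\in[0,1]$, and let $V=f_y(x,y)$. For $\varphi,\psi$ as in Lemma \ref{l:flux} we have $|\int g^s\psi|\le R\|\psi-\E\psi\|_1$. By that lemma and the Hahn--Banach theorem, there are $v\in U$ and $z,r\in L^2(\Omega)$, with
\[
\|v\|_\infty\le\nu/4,\qquad\|z\|_2\le R\tau^C,\qquad\|r\|_2<\delta,
\]
such that, for all $\varphi$,
\[
\int_\Omega z\,(-\Delta+V)\varphi=\int_\Omega r\varphi-\int_{\partial\Omega}(g^s+v)\psi.
\]
This means that $z=\mathcal H(g^s+v)+\mathcal G\zeta$, where $\zeta=r-Vz$.

\textit{Step 2} \ \textbf{Selection.}
Let $\mathcal K(y,s)$ be the set of all $(v,\zeta)\in U\times L^2(\Omega)$ such that, with $z=\mathcal H(g^s+v)+\mathcal G\zeta$,
\[
\|v\|_\infty<\nu/2,\qquad\|z\|_2<2R\tau^C,\qquad\|\zeta+f_y(x,y)z\|_2<\delta.
\]
This set is convex, and it is nonempty by Step 1. For fixed $(v,\zeta)$ the conditions are open in $(y,s)\in L^2(\Omega)\times[0,1]$, by dominated convergence. A locally Lipschitz partition of unity therefore gives a locally Lipschitz selection $(v(y,s),\zeta(y,s))\in\mathcal K(y,s)$.

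\textit{Step 3} \ \textbf{Integration.}
Consider the differential equation in $L^2(\Omega)$
\[
\partial_\sigma y=\mathcal H(g^s+v(y,s))+\mathcal G\zeta(y,s),\qquad y(0,s)=\gamma(s).
\]
The vector field is locally Lipschitz in $y$, continuous in $s$, and bounded by $L^C$. Hence the solution exists on $[0,1]$ and is continuous in $s$. Its boundary value is
\[
u(\sigma,s)=(1-\sigma)u^s+\sigma\E u^s+\int_0^\sigma v.
\]
This function lies between $\nu/2$ and $2R$, and belongs to $U$ for $\sigma=1$. Finally,
\[
-\Delta y+f(x,y)=\int_0^\sigma\big(\zeta+f_y(x,y)\,\partial_\sigma y\big)
\]
has norm at most $\delta$.
\end{proof}

\subsection{Shortening the path}
We use the following form of the main theorem of D'Acunto and Kurdyka \cite{DK}.

\begin{theorem}[\cite{DK}]\label{th:DK}
Let $\mathcal Z$ be a connected component of the real zero set of a polynomial of degree $\ell\ge2$ in $j\ge2$ variables. If $\mathcal Z$ lies in a ball of radius $r$, then any two of its points are joined by a path in $\mathcal Z$ of length at most $r(C\ell)^j$, where $C$ is an absolute constant.
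\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:upper}]
\textit{Step 1} \ \textbf{An entire nonlinearity.}
Let $\rho$ be a real Schwartz function of integral $1$, whose Fourier transform is supported in $[-1,1]$. Let $S$ be the convolution in $y$ with $B\rho(B\,\cdot)$. It commutes with $\partial_y$, and $\|(I-S)h\|_\infty\le C_\rho B^{-1}\|h'\|_\infty$. Take
\[
k=\lceil L\rceil,\qquad B=eC_\rho k^2,\qquad\tilde f=f-(I-S)^kf.
\]
By the definition of $\mathcal F_L$,
\[
|f-\tilde f|\le Le^{-k}\le\delta|\Omega|^{-1/2},\qquad|\partial_y\tilde f|\le L+L(k+1)^2e^{-k}\le2L.
\]
The spectrum of $\partial_y\tilde f(x,\cdot)$ lies in $[-B,B]$. Bernstein's inequality gives $|\partial_y^{j+1}\tilde f|\le2LB^j$ for all $j$. Thus $\tilde f$ is entire in $y$, and its first two derivatives are bounded by $L^C$ for $|\operatorname{Im}y|\le1/B$.

\textit{Step 2} \ \textbf{Lyapunov--Schmidt reduction.}
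Let $P$ be the spectral projection of the Dirichlet Laplacian on the eigenvalues $\le4L$. Its rank is at most $CL^{n/2}$. The operator $\mathcal G'=\mathcal G(I-P)$ has norm at most $1/(4L)$ on $L^2(\Omega)$. Using Fourier coefficients and values on the pieces, we identify $\operatorname{Ran}P\times U$ with $\R^{N_1}$, where
\[
N_1\le CL^{n/2}+\dim U.
\]
For $\xi=(p,u)\in\R^{N_1}$, the contraction principle gives a unique $\mathcal Y(\xi)\in L^2(\Omega)$ such that
\begin{equation}\label{eq:LS}
\mathcal Y=\mathcal Hu+p-\mathcal G'\tilde f(x,\mathcal Y).
\end{equation}
The map $\mathcal Y$ is Lipschitz, with constant at most $L^C$, and
\[
-\Delta\mathcal Y+\tilde f(x,\mathcal Y)=-\Delta p+P\tilde f(x,\mathcal Y)=:G(\xi)\in\operatorname{Ran}P.
\]

Let $(y,u)=(y(1,s),u(1,s))$ be given by Lemma \ref{l:deform}, and put $\xi(s)=(P(y-\mathcal Hu),u)$. The residual $r=-\Delta y+\tilde f(x,y)$ has norm at most $2\delta$, and $y$ satisfies \eqref{eq:LS} up to the term $\mathcal G'r$. Hence
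\begin{equation}\label{eq:close}
\|y(1,s)-\mathcal Y(\xi(s))\|_2\le\delta/L,\qquad|G(\xi(s))|\le4\delta.
\end{equation}
The continuous path $\xi(s)$ lies in a box $\mathcal B=\prod_i[\alpha_i,\beta_i]$, whose factors are $[-L^C,L^C]$ for $p$ and $[\nu/2,2R]$ for $u$.

\textit{Step 3} \ \textbf{Polynomial approximation.}
If $2\le q\le q'\le\infty$ and $1/q-1/q'\le1/n$, then $\mathcal G'$ maps $L^q(\Omega)$ to $L^{q'}(\Omega)$ with norm at most $L^C$. Let $\xi\in\mathcal B$. A bootstrap of at most $n$ steps shows that $\|\mathcal Y(\xi)\|_\infty\le L^C$. It also shows that the inverse of $I+\mathcal G'\tilde f_y(x,\mathcal Y(\xi))$, which has norm at most $2$ on $L^2(\Omega)$, has norm at most $L^C$ on $L^\infty(\Omega)$.

By Step 1 and the contraction principle in complex $L^\infty(\Omega)$, the map $\mathcal Y$ extends holomorphically to a ball of radius $L^{-C}$ around each point of $\mathcal B$. These extensions agree at real points, and so they patch together. Thus $G$ is holomorphic, and bounded by $L^C$, on the complex $L^{-C}$-neighbourhood of $\mathcal B$.

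Since $N_1\le L^C$, this neighbourhood contains a product of Bernstein ellipses of parameter $1+L^{-C'}$. The Chebyshev coefficient of $G$ of multi-index $j$ is therefore at most $2^{N_1}L^C(1+L^{-C'})^{-|j|}$. Truncating the series, we obtain a real polynomial map $\mathcal P$, of degree at most $L^{C''}$, such that $|G-\mathcal P|\le\delta$ on $\mathcal B$.

\textit{Step 4} \ \textbf{Conclusion.}
Consider the set of all $(\xi,\zeta_0,\dots,\zeta_{N_1})\in\R^{2N_1+1}$ such that
\[
|\mathcal P(\xi)|^2+\zeta_0^2=25\delta^2,\qquad\zeta_i^2=(\xi_i-\alpha_i)(\beta_i-\xi_i)\quad(1\le i\le N_1).
\]
It is the zero set of one polynomial of degree at most $L^C$, and it lies in a ball of radius $L^C$. By \eqref{eq:close}, the path $\xi(s)$ lifts to this set, with all $\zeta_i\ge0$.

Theorem \ref{th:DK} gives a path from $\xi(0)$ to $\xi(1)$ in $\mathcal B\cap\{|\mathcal P|\le5\delta\}$, of length at most $L^{CN_1}$. Its image under $\mathcal Y$ is a path of $7\delta$-steady states, of length at most $L^{CN_1}$. The ends of this image are within $\delta$ of $y(1,0)$ and $y(1,1)$. By Lemma \ref{l:deform}, these two points are joined to $\gamma(0)$ and $\gamma(1)$ by paths of $\delta$-steady states, of length at most $L^C$.

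We subdivide the three paths and apply Lemma \ref{l:stair}. This gives
\[
\Tm(\gamma(0),\gamma(1))\le\delta_0^{-1}L^{CN_1}.
\]
The theorem follows from \eqref{eq:dimU}, because $2/3<n/2$.
\end{proof}

\section{Conclusions and open problems}\label{s:open}

The time in the stair-case theorem can be exponential in the volume $L^{n/2}$, whatever nonnegative control is used. For $n\le4$, the stair-case method along a suitable chain of approximate steady states attains this worst-case rate in the class $\mathcal F_L$, up to logarithms in the exponent.

\subsection{Higher dimensions and logarithms}
For $n\ge5$ our bounds do not match. The exponent $2(n-1)/3$ comes from the frequency $\tau\simeq L^{2/3}$ in Lemma \ref{l:flux}. We do not know whether it is attained, nor whether the logarithms are needed for $n\le4$.

\subsection{Homogeneous nonlinearities}
The example depends on $x$ at the scale $L^{-1/2}$. The worst-case time for $f=f(y)$ is not determined by our results.

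\subsection{Controls on part of the boundary}
Both proofs use controls on all of $\partial\Omega$. It would be interesting to know whether the time can be much longer when the control acts on a smaller set.

\section{Appendix}

\subsection{The potential well}

\begin{proof}[Proof of Lemma \ref{l:cell}]
\textit{Step 1} \ \textbf{The kernel.}
Take a radial function $0\le W_0\in C_c^\infty(B_1)$ with $W_0(0)>0$, and decompose in spherical harmonics. The essential spectrum of $-\Delta+1-\mu W_0$ is $[1,\infty)$. In degree one, the bottom of the spectrum goes continuously from $1$ to $-\infty$ as $\mu$ goes from $0$ to $\infty$. Choose $W=\mu W_0$ so that it equals $0$. It is then a simple eigenvalue of the radial problem, with a positive profile $\omega$. There is no kernel in degrees $\ge2$, where the centrifugal term is strictly larger.

Suppose that the kernel also contains a radial function $\phi_0\not\equiv0$. Then $\phi_0(0)\ne0=\omega(0)$, so $\phi_0^2$ and $\omega^2$ are linearly independent on a small ball where $W>0$. Up to nonzero factors, they are the derivatives with respect to $W$ of the corresponding simple eigenvalues in degrees $0$ and $1$. By the implicit function theorem, a small radial perturbation supported in that ball moves the first eigenvalue and keeps the second at $0$. This removes $\phi_0$ from the kernel.

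For $r>1$, $\omega$ is a multiple of $r^{1-n/2}K_{n/2}(r)$, where $K_{n/2}$ is the modified Bessel function. This gives the asymptotics in (1).

\textit{Step 2} \ \textbf{The estimates.}
The point $0$ is isolated in the spectrum of $H$. Solve forwards on the positive spectral subspace, and backwards on the negative one. This gives
\[
\sup_t\|q\|_2\le C\big(\|q(0)\|_2+\|q(T)\|_2+\sup_t\|F\|_2\big).
\]
Local parabolic estimates then bound $|q|$ on $[0,T]\times\overline{B_1}$ by the right-hand side of (3). Outside $B_1$ we have $H=-\Delta+1$, and
\[
(-\Delta+1)e^{-0.9|x|}\ge0.19\,e^{-0.9|x|}.
\]
Since $\Pi$ is bounded on $Y$, the maximum principle proves (3). The same argument without the time variable proves (2).
\end{proof}

\subsection{The cost of one step}

\begin{proof}[Proof of Lemma \ref{l:cost}]
We follow the extension and restriction argument of \cite[Appendix]{PZ}. Let $\widehat\Omega\supset\overline\Omega$ be a ball, and let $\mathcal O\subset\widehat\Omega\setminus\overline\Omega$ be a smaller ball. We use the following result of \cite{FZ}. If $\|V\|_\infty\le L$, the Dirichlet problem for
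\[
z_t-\Delta z+V(t,x)z=h\mathbf 1_{\mathcal O}\qquad\text{in }\widehat\Omega
\]
is null controllable in time $T$, with
\[
\|h\|_\infty\le\exp\Big(C\big(1+T^{-1}+T+(T^{1/2}+T)L+L^{2/3}\big)\Big)\|z(0)\|_2.
\]
For $T=t_0/2$, this constant is at most $\exp(CL^{2/3})$.

On $(0,t_0/2)$ we take $u=\bar u$. The difference $z=y-\bar y$ then satisfies
\[
\|z(t_0/2)\|_\infty\le Ct_0^{-n/4}e^{Lt_0}\|z(0)\|_2.
\]
Extend $z(t_0/2)$ by zero to $\widehat\Omega$. On $(t_0/2,t_0)$ use the potential
\[
V[z]=\mathbf 1_\Omega\int_0^1f_y(x,\bar y+sz)\,ds,
\]
which is continuous in $z$ and bounded by $L$. The Kakutani fixed point argument of \cite{FZ} gives a null control for this semilinear problem, with the same bound. By the maximum principle, the controlled solution is bounded by $\exp(C_0L^{2/3})\|z(0)\|_2$. We take $u-\bar u$ to be its trace on $\partial\Omega$.
\end{proof}

\subsection{The inequality for normal derivatives}
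Here $d$ is the distance to $\partial\Omega$. We use two classical facts.

\smallskip
\noindent\textbf{(A) Carleman estimate} (see \cite{LR,LLR}). There are $d_0,\mu,C>0$ such that, with $\Phi=e^{-\mu d}-1$,
\[
\tau^3\|e^{\tau\Phi}\varphi\|_2^2\le C\|e^{\tau\Phi}\Delta\varphi\|_2^2+C\tau\|\partial_n\varphi\|_{L^2(\partial\Omega)}^2
\]
for all $\tau\ge C$ and all $\varphi\in H^2(\Omega)\cap H^1_0(\Omega)$ supported in $\{d<d_0\}$.

\smallskip
\noindent\textbf{(B) Local regularity and H\"older stability for the Cauchy problem} (see \cite{ARRV,LR}). Let $\Omega'=(\Omega-x)/r$, with $x\in\partial\Omega$ and $r$ small. Let $\varphi\in H^2(\Omega')\cap H_0^1(\Omega')$ solve $(-\Delta+V)\varphi=F$, with $|V|\le1$, and let $\psi$ be its normal derivative. Then, for $0<t\le1$,
\begin{align}
\|\psi\|_{H^{1/2}(\partial\Omega'\cap B_{1/2})}&\le C\big(\|\varphi\|_{L^2(\Omega'\cap B_1)}+\|F\|_2\big),\label{eq:reg}\\
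\|\varphi\|_{L^2(\Omega'\cap B_\vartheta)}&\le t\|\varphi\|_{L^2(\Omega'\cap B_1)}+Ct^{-p}\big(\|\psi\|_{L^2(\partial\Omega'\cap B_{1/2})}+\|F\|_2\big).\label{eq:cauchy}
\end{align}
The constants $\vartheta\in(0,1/2)$, $p$ and $C$ depend only on $\Omega$.

\smallskip
We also use the interpolation inequality
\begin{equation}\label{eq:GN}
\|\psi\|_{L^2}\le t\|\psi\|_{H^{1/2}}+Ct^{1-n}\|\psi\|_{L^1},\qquad0<t\le1.
\end{equation}
By \eqref{eq:reg} and \eqref{eq:GN}, the estimate \eqref{eq:cauchy} remains true with the $L^1$ norm of $\psi$, after increasing $p$.

\begin{proof}[Proof of Lemma \ref{l:flux}]
Put $F=(-\Delta+V)\varphi$ and
\[
\Xi=\|\psi\|_1+\tau^n\|F\|_2+e^{-c\tau}\|\varphi\|_2,\qquad I(r)=r^{-1-n/2}\int_{\partial\Omega}\|\varphi\|_{L^2(\Omega\cap B_r(x))}\,d\sigma(x).
\]
We may assume that $\Xi>0$.

\textit{Step 1} \ \textbf{A bound with polynomial loss.}
Apply (A) to a cut-off of $\varphi$. The potential is absorbed, because $\tau^3\ge CL^2$. The commutator is supported where $\Phi$ is negative and bounded away from $0$, and $\|\nabla\varphi\|_2\le C(L^{1/2}\|\varphi\|_2+\|F\|_2)$. Hence, for a small $c>0$,
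\[
\|\varphi\|_{L^2(\{d<1/\tau\})}\le C\big(\|\psi\|_2+\|F\|_2+e^{-c\tau}\|\varphi\|_2\big).
\]
Elliptic regularity gives $\|\psi\|_{H^{1/2}}\le\tau^C(\|\varphi\|_{L^2(\{d<1/\tau\})}+\|F\|_2)$. Use \eqref{eq:GN} on $\partial\Omega$, with $t$ a large negative power of $\tau$, and absorb. We obtain
\[
I(1/\tau)\le\tau^C\,\Xi.
\]

\textit{Step 2} \ \textbf{Removal of the loss.}
Let $\tau^{-2}\le r\le\tau^{-1}$, so that $r^2L\le1$. Apply the $L^1$ form of \eqref{eq:cauchy} to $r^{-1}\varphi(x+r\,\cdot)$. Its source term has norm $r^{1-n/2}\|F\|_2\le\Xi$. Integrating over $x\in\partial\Omega$, we find
\[
I(\vartheta r)\le Ct\,I(r)+Ct^{-p}\,\Xi,\qquad0<t\le1.
\]
Set $J(r)=\max\{1,I(r)/\Xi\}$. The choice $t=J(r)^{-1/(p+1)}$ gives
\[
J(\vartheta r)\le C\,J(r)^{p/(p+1)}.
\]
Start from $J(1/\tau)\le\tau^C$ and iterate $O(\log\log\tau)$ times. We reach a radius $r_*\ge\tau^{-1}(\log\tau)^{-C}$, independent of $\varphi$ and $V$, such that $I(r_*)\le C\,\Xi$.

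\textit{Step 3} \ \textbf{Choice of the partition.}
Let $0<t<1/10$. Partition $\partial\Omega$ into pieces of diameter at most $tr_*$ and measure at least $c(tr_*)^{n-1}$. Apply the fractional Poincar\'e inequality on each piece, and then \eqref{eq:reg} at the scale $r_*$. For every $x\in\partial\Omega$ this gives
\[
r_*^{1-n}\|\psi-\E\psi\|_{L^1(\partial\Omega\cap B_{r_*/4}(x))}\le Ct^{1/2}\Big(r_*^{-1-n/2}\|\varphi\|_{L^2(\Omega\cap B_{r_*}(x))}+\Xi\Big).
\]
Integrating over $x$, we get $\|\psi-\E\psi\|_1\le Ct^{1/2}\,\Xi$. Finally, $\|\psi\|_1\le\|\E\psi\|_1+\|\psi-\E\psi\|_1$. A small $t=t(\Omega,\varepsilon)$ then yields the stated inequality. The number of pieces is at most $C(tr_*)^{1-n}\le\tau^{n-1}(\log\tau)^C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ARRV} G.~Alessandrini, L.~Rondi, E.~Rosset and S.~Vessella, The stability for the Cauchy problem for elliptic equations, \emph{Inverse Problems}, \textbf{25} (2009), 123004.

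\bibitem{CP} J.~Carr and R.~L. Pego, Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$, \emph{Comm. Pure Appl. Math.}, \textbf{42} (1989), 523--576.

\bibitem{CTh} J.-M. Combes and L.~Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, \emph{Comm. Math. Phys.}, \textbf{34} (1973), 251--270.

\bibitem{CT} J.-M. Coron and E.~Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, \emph{SIAM J. Control Optim.}, \textbf{43} (2004), 549--569.

\bibitem{DK} D.~D'Acunto and K.~Kurdyka, Bounds for gradient trajectories and geodesic diameter of real algebraic sets, \emph{Bull. London Math. Soc.}, \textbf{38} (2006), 951--965.

\bibitem{FZ} E.~Fern\'andez-Cara and E.~Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, \textbf{17} (2000), 583--616.

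\bibitem{FI} A.~V. Fursikov and O.~Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{HS} B.~Helffer and J.~Sj\"ostrand, Multiple wells in the semi-classical limit I, \emph{Comm. Partial Differential Equations}, \textbf{9} (1984), 337--408.

\bibitem{Ka} S.~Kaplan, On the growth of solutions of quasi-linear parabolic equations, \emph{Comm. Pure Appl. Math.}, \textbf{16} (1963), 305--330.

\bibitem{LR} G.~Lebeau and L.~Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations}, \textbf{20} (1995), 335--356.

\bibitem{LLR} J.~Le Rousseau, G.~Lebeau and L.~Robbiano, \emph{Elliptic Carleman Estimates and Applications to Stabilization and Controllability, Volume I}, Birkh\"auser, 2022.

\bibitem{LM} P.~Lissy and C.~Moreau, State-constrained controllability of linear reaction-diffusion systems, \emph{ESAIM Control Optim. Calc. Var.}, \textbf{27} (2021), article 70.

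\bibitem{LTZ} J.~Loh\'eac, E.~Tr\'elat and E.~Zuazua, Minimal controllability time for the heat equation under unilateral state or control constraints, \emph{Math. Models Methods Appl. Sci.}, \textbf{27} (2017), 1587--1644.

\bibitem{NC} M.~R. Nu\~nez-Ch\'avez, Controllability under positive constraints for quasilinear parabolic PDEs, arXiv:1912.01486.

\bibitem{PZ} D.~Pighin and E.~Zuazua, Controllability under positivity constraints of semilinear heat equations, \emph{Math. Control Relat. Fields}, \textbf{8} (2018), 935--964; arXiv:1711.07678.

\bibitem{Po} P.~Pol\'a\v{c}ik, High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations, \emph{J. Differential Equations}, \textbf{119} (1995), 24--53.

\bibitem{PR} P.~Pol\'a\v{c}ik and K.~P. Rybakowski, Nonconvergent bounded trajectories in semilinear heat equations, \emph{J. Differential Equations}, \textbf{124} (1996), 472--494.

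\bibitem{PTZ} C.~Pouchol, E.~Tr\'elat and E.~Zuazua, Phase portrait control for 1D monostable and bistable reaction-diffusion equations, \emph{Nonlinearity}, \textbf{32} (2019), 884--909.

\bibitem{RZ} D.~Ruiz-Balet and E.~Zuazua, Control under constraints for multi-dimensional reaction-diffusion monostable and bistable equations, \emph{J. Math. Pures Appl.}, \textbf{143} (2020), 345--375.

\bibitem{Yo} Y.~Yomdin, Volume growth and entropy, \emph{Israel J. Math.}, \textbf{57} (1987), 285--300.

\end{thebibliography}
\end{document}
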